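\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Null controllability for the nonlinear KP-II]{Small-time local null controllability of the nonlinear Kadomtsev--Petviashvili II equation on every rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Korteweg--de Vries equation with one Neumann control, the nonlinear term obstructs small-time local null controllability at infinitely many critical lengths. We show that it has the opposite effect for the Kadomtsev--Petviashvili II equation. On every rectangle and in every positive time, all sufficiently small $L^2$ data can be driven to zero by a single small, smooth Neumann control, supported in any prescribed open part of the right side. No length is excluded. The proof superposes five high-frequency beams whose self-interactions act as a Dirichlet control on the opposite side. We also show that the set of all final states is meagre in $L^2$, so null controllability cannot be replaced by local exact controllability in that space.
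\end{abstract}
\maketitle

\section{Introduction}
Long waves of small amplitude that travel in one direction are described by the Korteweg--de Vries (KdV) equation. Allowing a slow transverse variation, Kadomtsev and Petviashvili \cite{KP} obtained the model which, for gravity waves, is called KP-II:
\begin{equation}\label{KP}
u_t+u_x+u_{xxx}+uu_x+\partial_x^{-1}u_{yy}=0 .
\end{equation}
On a bounded domain, the linearizations of both equations have modes that a Neumann control cannot affect when the length takes certain \emph{critical} values. This paper concerns the effect of the term $uu_x$ on the control of \eqref{KP}.

\subsection{Problem setting}
Let $\Omega=(0,L)\times(0,\ell)$ and $\partial_x^{-1}f=-\int_x^Lf$. We consider real solutions of \eqref{KP} in $\Omega\times(0,T)$ with
\begin{equation}\label{BC}
\begin{cases}
u(0,y,t)=u(L,y,t)=0,\quad u_x(L,y,t)=h(y,t),\\
u(x,0,t)=u(x,\ell,t)=0,\\
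u(x,y,0)=u_0(x,y).
\end{cases}
\end{equation}
The function $h$ is the only control. For $\ell=L$, this system was proposed by Capistrano-Filho, Gallego and Mu\~noz \cite{CGM}. They studied its linearization and found an explicit infinite set $\mathcal R$ of critical lengths, containing $50\pi$. Among their open issues is the following one \cite[Section 5.2, $(\mathcal B)$]{CGM}.

\medskip
\noindent\emph{\textbf{Problem:} Does the nonlinear term make \eqref{KP}--\eqref{BC} controllable for all lengths?}
\medskip

For small data we prove that the answer is yes if the target is zero, and no if all small $L^2$ targets are required.

\subsection{Background}
Rosier \cite{Rosier} found the critical lengths of the KdV equation with a right Neumann control, and proved local exact controllability for all other lengths. Coron and Cr\'epeau \cite{CC} introduced power series expansions for the critical case, and the quadratic term was used in \cite{Cerpa,CeCr} to obtain controllability in large time. In small time this term is an obstacle. Coron, Koenig and Nguyen \cite{CKN} showed that, for a class of critical lengths, it produces a drift of fixed sign which rules out small-time local null controllability. Niu and Xiang \cite{NX} treated further lengths. The recent preprint \cite{ZL} obtains obstructions at every critical length, and disputes the cubic computation of \cite{CC}.

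For KP-II, internal control on the torus is studied in \cite{RS}, and boundary stabilization of the linear equation in \cite{GM,CGM}. For the Zakharov--Kuznetsov equation on a rectangle, see \cite{Fam,CR}. We know of no earlier controllability theorem for the nonlinear system \eqref{KP}--\eqref{BC}.

Quadratic terms can restore small-time controllability for other equations. For the bilinear Schr\"odinger equation this is shown in \cite{Ghe,BMP}, with finitely many lost directions. Beauchard and Marbach \cite{BM} recover infinitely many directions for a parabolic equation whose nonlinearity is built for that purpose.

\subsection{Notations and main results}
We write $J=\partial_x^{-1}$, $\cL=\partial_t+\partial_x+\partial_x^3+J\partial_y^2$ and $\varrho(x)=\min(x,L-x)$. The spatial $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_p$ is an $L^p$ norm in all variables, including time. The symbols $\iint$ and $\iiint$ denote integrals in $(y,t)$ and in $(x,y,t)$. Superscripts denote traces: $\phi_x^L=\phi_x|_{x=L}$, $\phi_{xx}^0=\phi_{xx}|_{x=0}$, and so on.

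Let $H^1_{x0}(\Omega)$ be the closure of $C_0^\infty(\Omega)$ for the norm $\|f\|+\|f_x\|$. Solutions (Definition \ref{def}) belong to the space $Y_T$ of all $u\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_{x0}(\Omega))$ with
\[
\|u\|_{Y_T}:=\max_{0\le t\le T}\|u(t)\|+\|\varrho^{-1/3}u_x\|_2+\|\varrho^{1/6}u\|_4<\infty .
\]

\begin{theorem}\label{main}
Let $L,\ell>0$, let $\omega\subset(0,\ell)$ be open and nonempty, and let $m\in\mathbb N$ and $0<\beta<\frac12$. There is $C>0$ with the following property. If $0<T\le1$ and $u_0\in L^2(\Omega)$ satisfies $\|u_0\|\le\exp(-CT^{-7})$, then there is a control
\[
h\in C_0^\infty(\omega\times(0,T)),\qquad \|h\|_{C^m}\le\|u_0\|^\beta,
\]
for which \eqref{KP}--\eqref{BC} has a unique solution $u\in Y_T$, and $u(T)=0$.
\end{theorem}

Times $T>1$ follow by extending $h$ by zero. Since $m$ is arbitrary, the obstruction of \cite{CKN} has no analogue for this system, whichever Sobolev norm measures the control. The second result shows that neither the target nor the range of exponents can be improved much.

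\begin{theorem}\label{limits}
Let $T>0$.
\begin{enumerate}
\item[(a)] For all $L,\ell>0$, the final states $u(T)$ of all solutions $u\in Y_T$ of \eqref{KP}--\eqref{BC}, with $u_0$ and $h$ arbitrary in $L^2$, form a meagre subset of $L^2(\Omega)$.
\item[(b)] If $\ell=L\in\mathcal R$, there are $c>0$ and arbitrarily small $u_0\neq0$ such that every control driving $u_0$ to zero in time $T$ satisfies $\|h\|_2\ge c\|u_0\|^{1/2}$.
\end{enumerate}
\end{theorem}

Theorem \ref{main} does not follow from \cite{CGM} by linearization, even for $L\notin\mathcal R$. Indeed, the adjoint solutions used to prove (a) violate the observability inequality stated there; see Section \ref{linear}.

The idea of the proof is as follows. An oscillating Neumann control launches a beam of wave number $k\gg1$ and amplitude $ka(y,t)$, which has boundary layers of width $1/k$ at $x=0$ and $x=L$. The mean of $u^2$ in these layers acts on low frequencies like Dirichlet data of size $a^2$. These data have fixed signs, as in one dimension. For KP-II, however, an oblique beam consists of two waves, and the signs depend on its direction and on the interference of the waves at $x=0$. We combine five beams so that the net effect is one Dirichlet control at $x=0$, of arbitrary sign. For that control there are no critical lengths.

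Several ingredients come from earlier work. The high-frequency expansion of the quadratic term is the tool used in \cite{CKN} to prove an obstruction. Enlarging the set of controls by fast oscillations is in the spirit of \cite{AS}. The auxiliary Dirichlet control is built by the flatness method of \cite{MRRR,CR}. Its localization and the time iteration follow \cite{LR,LTT}; see also \cite{Mar}. The new point is the conversion of one boundary control into another, in Propositions \ref{beam} and \ref{step}.

\subsection{Paper's outline}
Section \ref{S2} contains the smoothing estimates and the $L^2$ theory. Section \ref{S3} constructs the auxiliary control and computes the observation produced by a beam. Both theorems are proved in Section \ref{S4}, and Section \ref{S5} contains comments and open issues.

\section{Well-posedness for the KP-II}\label{S2}
\subsection{Homogeneous system}
Let $e_n(y)=\sqrt{2/\ell}\sin(n\pi y/\ell)$ and $\mu_n=(n\pi/\ell)^2$ for $n\ge1$. On $L^2(0,L)$ define
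\[
A_nf=-f'-f'''+\mu_nJf,\qquad D(A_n)=\{f\in H^3:\ f(0)=f(L)=f'(L)=0\}.
\]
If $f\in H^3$ vanishes at $0$ and $L$, and $q$ is smooth and real, integration by parts gives
\begin{multline}\label{mult}
2\re\int q\bar f(-f'-f'''+\mu_nJf)=\int(q'+q''')|f|^2-3\int q'|f'|^2+\big[q|f'|^2\big]_0^L\\
-\mu_n\int q'|Jf|^2-\mu_nq(0)|Jf(0)|^2 .
\end{multline}
Taking $q=1$ shows that $A_n$ is dissipative. It is a bounded perturbation of the KdV generator of \cite{Rosier}, so it generates a contraction semigroup $S_n(t)$. The linear KP-II semigroup is $S(t)\sum f_ne_n=\sum(S_n(t)f_n)e_n$. Its adjoint is $S^*(t)=RS(t)R$, where $R$ is the reflection $x\mapsto L-x$.

\begin{lemma}\label{smooth}
There are $C,c>0$ such that, for $n\ge1$, $j\ge0$ and $0<t\le1$,
\begin{align}
\|S_n(t)\|&\le\exp(Cn^{1/2}-cn^{3/2}t),\label{decay}\\
\|A_n^jS_n(t)\|&\le(Ct^{-3/2})^{j+1}(j!)^{3/2}.\label{gevrey}
\end{align}
Moreover, for $0<\tau\le1$,
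\begin{equation}\label{Cj}
\|S_n(\cdot)f\|_{C^j([0,L]\times[\tau/4,\tau])}\le\exp(C_j/\tau-cn^{3/2}\tau)\|f\|.
\end{equation}
\end{lemma}

\begin{proof}
Take $q=e^{ax}$ with $3a^2=\sqrt{\mu_n}$, and let $\|\cdot\|_q$ be the norm of $L^2(q\,dx)$. Writing $f=(Jf)'$ and integrating by parts, we get $\|f\|_q^2\le\|Jf\|_q(\|f'\|_q+a\|f\|_q)$. Hence
\[
3a^2\|f\|_q^2\le\mu_n\|Jf\|_q^2+\tfrac12\|f'\|_q^2+\tfrac12a^2\|f\|_q^2 .
\]
By \eqref{mult}, $\frac d{dt}\|f\|_q^2\le(a-\frac32a^3)\|f\|_q^2$ along the flow. This proves \eqref{decay}.

Next let $\re\lambda=1$, $f\in D(A_n)$, $\|f\|=1$, $g=(\lambda-A_n)f$ and $K^2=\|g\|\ge1$. With $q=x$, identity \eqref{mult} gives
\[
3\|f'\|^2+\mu_n\|Jf\|^2\le1+2LK^2 .
\]
Since $1\le\|Jf\|\|f'\|$, it follows that $\|f'\|\le CK$ and $\mu_n\|Jf\|\le CK^3$. Cutting off $f$ near the endpoints and mollifying, both at scale $c/K$, we find $\tilde f\in H_0^2$ with $\|f-\tilde f\|\le\frac12$ and $\|\tilde f''\|\le CK^2$. Therefore
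\[
\tfrac12|\lambda|\le|\lambda\langle f,\tilde f\rangle|=|\langle g-f'+\mu_nJf,\tilde f\rangle-\langle f',\tilde f''\rangle|\le CK^3 .
\]
Thus $\|(\lambda-A_n)^{-1}\|\le C\langle\im\lambda\rangle^{-2/3}$ uniformly in $n$, where $\langle s\rangle=(1+s^2)^{1/2}$. A Neumann series extends this bound to the left, up to the curve $\lambda=1-c\langle s\rangle^{2/3}+is$. Move the contour of the Laplace inversion formula to this curve and differentiate in $t$. This gives
\[
\|A_n^jS_n(t)\|\le C^{j+1}\int_\R\langle s\rangle^je^{-ct\langle s\rangle^{2/3}}ds,
\]
and \eqref{gevrey} follows from Stirling's formula.

Finally, the relation $f'''=-A_nf-f'+\mu_nJf$ gives $\|f\|_{H^{3j}}\le C_jn^{C_j}\sum_{i\le j}\|A_n^if\|$ on $D(A_n^j)$. Write $S_n(t)=S_n(t/2)S_n(t/2)$ and apply \eqref{gevrey} and \eqref{decay} to the two factors. Since $C_jn^{1/2}\le c'n^{3/2}\tau+C_j'/\tau$ for any fixed $c'>0$, we obtain \eqref{Cj}.
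\end{proof}

\subsection{Nonhomogeneous system}
We use the Strichartz estimate on the plane \cite{Saut}: if $\mathcal U(t)$ is the Fourier multiplier $e^{it(\xi^3-\eta^2/\xi)}$, then
\begin{equation}\label{str}
\|\mathcal U(\cdot)g\|_{L^4(\R^3)}\le C\|g\|_{L^2(\R^2)} .
\end{equation}
As in \cite{ST}, local smoothing will absorb the errors made by localizing it.

\begin{lemma}\label{local}
Let $B=(-1,1)^3$. If $u_t+u_{xxx}+w_y=F_x$ and $w_x=u_y$ in $2B$, then
\[
\|u\|_{L^4(B)}\le C\big\||u|+|u_x|+|w|+|F|\big\|_{L^2(2B)} .
\]
\end{lemma}

\begin{proof}
Assume that the norm on the right is $1$. Let $\chi\in C_0^\infty(2B)$ equal $1$ on $B$, and put $U=\chi u$, $W=\chi w$. Then
\[
U_t+U_{xxx}+W_y=\partial_xF_1+F_0,\qquad W_x-U_y=G,
\]
with $F_1=\chi F+3\chi_xu_x$, $F_0=(\chi_t+\chi_{xxx})u+\chi_yw-\chi_xF$ and $G=\chi_xw-\chi_yu$. Let $(\xi,\eta,\lambda)$ be dual to $(x,y,t)$. The function
\[
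f=\langle\xi\rangle|\hat U|+|\hat W|+|\hat F_0|+|\hat F_1|+|\hat G|
\]
satisfies $\|f\|_2\le C$. Set $\mathfrak m=\langle\xi\rangle+|\eta|/\langle\xi\rangle$. The second equation gives $\mathfrak m|\hat U|\le Cf$. Put $\sigma=\lambda$ for $|\xi|<1$ and $\sigma=\lambda-\xi^3+\eta^2/\xi$ for $|\xi|\ge1$. The first equation gives $|\sigma||\hat U|\le C\mathfrak mf$, directly if $|\xi|<1$, and after eliminating $\hat W$ otherwise. Hence
\[
|\hat U|\le C\frac{\mathfrak m}{|\sigma|+\mathfrak m^2}\,f .
\]
On $\{|\xi|<1\}$ the fraction belongs to $L^4$. So this part of $U$ is bounded in $L^4$, by the H\"older and Hausdorff--Young inequalities.

Split $\{|\xi|\ge1\}$ into products $D$ of dyadic intervals in $\xi$ and $\eta$, and let $U_D$ be the corresponding parts of $U$. On $D$ the weight $\mathfrak m$ is comparable to a constant $\mathfrak m_D$. Use $(\xi,\eta,\sigma)$ as coordinates and apply \eqref{str} for each $\sigma$. By Cauchy--Schwarz,
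\[
\|U_D\|_4\le C\int_\R\frac{\mathfrak m_D}{|\sigma|+\mathfrak m_D^2}\|f(\cdot,\sigma)\|_{L^2(D)}\,d\sigma\le C\|f\|_{L^2(D\times\R)} .
\]
The Littlewood--Paley inequality $\|\sum U_D\|_4^2\le C\sum\|U_D\|_4^2$ ends the proof.
\end{proof}

Consider $\cL u=F_x$ with the conditions \eqref{BC}. We call $(u_0,h,F)$ \emph{regular} if each entry is a finite combination of the $e_n$ with smooth compactly supported coefficients. After lifting $h$, semigroup theory gives a classical solution $\cS(u_0,h,F)$ for such data.

\begin{proposition}\label{lin}
The map $\cS$ extends by density, and $u=\cS(u_0,h,F)$ satisfies
\[
\|u\|_{Y_T}+\|u_x^0\|_2\le C_T\big(\|u_0\|+\|h\|_2+\|\varrho^{1/3}F\|_2\big).
\]
The constant is uniform for $T\le1$.
\end{proposition}

\begin{proof}
Let the data be regular and put $w=Ju_y$. Define $q$ by
\begin{equation}\label{q}
q(0)=1,\qquad q'=x^{-2/3}+(L-x)^{-2/3}.
\end{equation}
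Identity \eqref{mult} remains valid, because $q'\bar ff'$ and $q''|f|^2$ tend to zero at the endpoints. Hardy's inequality $\int x^{-8/3}f^2\le\frac{36}{25}\int x^{-2/3}(f')^2$ and its reflection give $\int q'''f^2\le\frac85\int q'(f')^2$. Summing over the modes, we obtain
\begin{multline}\label{kato}
\frac d{dt}\int_\Omega qu^2+\int_\Omega q'\Big(\frac75u_x^2+w^2\Big)+\int_0^\ell\big((u_x^0)^2+(w^0)^2\big)\\
\le\int_\Omega q'u^2+q(L)\int_0^\ell h^2-2\int_\Omega(qu)_xF .
\end{multline}
By Hardy's inequality again, $\int q'u^2\le C\|u\|\|u_x\|$ and
\[
\|\varrho^{-4/3}u\|+\|\varrho^{-1/3}(qu)_x\|\le C\|\varrho^{-1/3}u_x\|.
\]
Gronwall's lemma now bounds
\begin{equation}\label{list}
\max_t\|u(t)\|,\quad\|u_x^0\|_2,\quad\|\varrho^{-1/3}u_x\|_2,\quad\|\varrho^{-1/3}w\|_2,\quad\|\varrho^{-4/3}u\|_2
\end{equation}
by the norm of the data.

For the $L^4$ bound, extend $h$ and $F$ by zero to $t\in\R$. For $t<0$ set $u(t)=S^*(-t)u_0$ and $w=\int_0^xu_y$. All functions are trigonometric polynomials in $y$, and
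\[
u_t+u_{xxx}+w_y=(F-u)_x,\qquad w_x=u_y\qquad\text{in }(0,L)\times\R^2 .
\]
By reflection and periodicity, the last three bounds in \eqref{list} hold on any fixed bounded range of $(y,t)$. Cover $\Omega\times(0,T)$ by boxes $B$ with half-sides $\delta,\delta^2,\delta^3$ in $x,y,t$, where $\delta\le1$, $\varrho\simeq\delta$ on $2B$, and the boxes $2B$ have bounded overlap. After scaling, Lemma \ref{local} reads
\[
\delta^{1/6}\|u\|_{L^4(B)}\le C\big\|\delta^{-4/3}|u|+\delta^{-1/3}(|u_x|+|w|)+\delta^{2/3}|F-u|\big\|_{L^2(2B)} .
\]
It remains to sum over $B$, using $\ell^2\subset\ell^4$.
\end{proof}

\subsection{Adjoint system}
For real $\phi_T\in L^2(\Omega)$, the \emph{adjoint solution} $\phi(t)=S^*(T-t)\phi_T$ satisfies
\begin{equation}\label{adj}
\phi_t+\phi_x+\phi_{xxx}+\int_0^x\phi_{yy}=0,\qquad\phi^0=\phi^L=\phi_x^0=0 .
\end{equation}
By reflection, Proposition \ref{lin} gives $\|\phi_x^L\|_2+\|\varrho^{-1/3}\phi_x\|_2\le C_T\|\phi_T\|$. Integration by parts and density show that $u=\cS(u_0,h,F)$ satisfies
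\begin{equation}\label{dual}
\langle u(T),\phi_T\rangle=\langle u_0,\phi(0)\rangle+\iint h\,\phi_x^L-\iiint F\phi_x .
\end{equation}
These identities, for all final times, determine $u$. So $\cS$ gives the solution by transposition, as in \cite{CGM}. In particular it agrees with any smooth solution, and it is compatible with restriction to subintervals of time.

\subsection{Nonlinear system}
\begin{definition}\label{def}
A solution of \eqref{KP}--\eqref{BC} is a function $u\in Y_T$ such that $u=\cS(u_0,h,-u^2/2)$.
\end{definition}

\begin{proposition}\label{wp}
For $u_0,h\in L^2$ there is at most one solution. If $\|u_0\|+\|h\|_2$ is small enough, there is one, and $\|u\|_{Y_T}\le2C_T(\|u_0\|+\|h\|_2)$. The smallness condition is uniform for $T\le1$.
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{bil}
\|\varrho^{1/3}(u^2-v^2)\|_2\le\|\varrho^{1/6}(u+v)\|_4\|\varrho^{1/6}(u-v)\|_4 .
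\end{equation}
Existence follows from Proposition \ref{lin} and the contraction principle. If $u$ and $v$ are two solutions, divide $(0,T)$ into finitely many intervals on which $\|\varrho^{1/6}(u+v)\|_4$ is small. Then \eqref{bil} gives $u=v$ on each of them in turn.
\end{proof}

\section{Boundary observations}\label{S3}
For $0<\tau\le1$ we set
\begin{equation}\label{par}
\varepsilon=\exp(-\tau^{-7}),\qquad n_0=\lfloor\tau^{-6}\rfloor .
\end{equation}
We write $X=\tO(Y)$ if $|X|\le\exp(C\tau^{-6})Y$, where $C$ may depend on $L,\ell,\omega$ and on the orders of derivatives and Taylor expansions, but not on $\tau$. This factor is $\varepsilon^{-o(1)}$ as $\tau\to0$.

A \emph{test solution} is an adjoint solution $\phi=\sum\phi_ne_n$ on $(0,\tau)$ with $\|\phi(\tau)\|\le1$. By \eqref{Cj}, on $\overline\Omega\times[0,3\tau/4]$ we have, for every $j$,
\begin{equation}\label{test}
\|\phi\|_{C^j}=\tO(1),\qquad\Big\|\sum_{n>n_0}\phi_ne_n\Big\|_{C^j}=\tO\big(e^{-c\tau^{-8}}\big)=\tO(\varepsilon).
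\end{equation}

\subsection{Observation on the left side}
Fix $\chi_2\in C_0^\infty(\omega)$ equal to $1$ on an open interval $\omega_0$.

\begin{lemma}\label{bi}
There are real $\vartheta_1,\dots,\vartheta_{n_0}\in C_0^\infty(\omega_0)$ with $\int\vartheta_n'e_{n'}=\delta_{nn'}$ for $n,n'\le n_0$, and $\|\vartheta_n\|_{C^j}=\tO(1)$ for every $j$.
\end{lemma}

\begin{proof}
Fix a nonzero $\psi\in C_0^\infty(\omega_0)$ with $\psi\ge0$. A combination $P$ of $e_1',\dots,e_{n_0}'$ is a polynomial of degree at most $n_0$ in $\cos(\pi y/\ell)$. The Remez inequality (see \cite[Appendix A]{Mar}) therefore gives $\int P^2\le e^{Cn_0}\int\psi P^2$. So the matrix $G_{nn'}=\int\psi e_n'e_{n'}'$ has an inverse of norm at most $e^{Cn_0}$. Take $\vartheta_n=-\psi\sum_{n'}(G^{-1})_{nn'}e_{n'}'$.
\end{proof}

The trace $\phi_{xx}^0$ is dual to a Dirichlet datum at $x=0$. The next result says that such a datum would almost drive the linear system to rest.

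\begin{proposition}\label{dir}
If $\|u_0\|\le\varepsilon$, there is a real smooth $d$, supported in $\omega_0\times[\tau/3,2\tau/3]$, such that $\|d\|_{C^j}=\tO(\varepsilon)$ for every $j$, and
\[
\langle u_0,\phi(0)\rangle+\iint d\,\phi_{xx}^0=\tO(\varepsilon^2)
\]
for all test solutions $\phi$.
\end{proposition}

\begin{proof}
Write $u_0=\sum u_{0,n}e_n$ and fix $n\le n_0$. Let $f(t)=S_n(t)u_{0,n}$ and $z=f_{xx}^L$. Applying $J^3$ to the equation of $f$ gives
\[
(1+\cK)f=\tfrac12(x-L)^2z(t),\qquad\cK=J^2+J^3\partial_t-\mu_nJ^4 .
\]
Suppose that a function $g$ on $[0,L]\times[\tau/4,\tau]$ satisfies
\begin{equation}\label{G}
|\partial_t^jg|\le M(C\tau^{-3/2})^j(j!)^{3/2}\qquad(j\ge0).
\end{equation}
The operator $J^r$ has norm at most $L^r/r!$ on $C([0,L])$. Expanding the powers of $\cK$, we get
\begin{align*}
\sum_{r\ge0}\|\partial_t^j\cK^rg\|_\infty
&\le M\sum_{a,b,c\ge0}\frac{3^{a+b+c}L^{2a+3b+4c}\mu_n^c}{(2a)!\,(3b)!\,(4c)!}(C\tau^{-3/2})^{b+j}((b+j)!)^{3/2}\\
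&\le M\exp(Cn^{1/2}+C_j/\tau).
\end{align*}
Here we used $(3b)!\ge(b!)^3$ and $(b+j)!\le2^{b+j}b!\,j!$. By \eqref{gevrey}, both $f$ and $z$ satisfy \eqref{G} with $M=Cn^2\tau^{-3}\varepsilon$. In particular $\cK^rf\to0$, so $f=\sum(-\cK)^r[\frac12(x-L)^2z]$.

Let $\zeta(t)=\zeta_0(t/\tau)$, where $\zeta_0$ is a fixed function of Gevrey order $3/2$, equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. Then $\zeta z$ also satisfies \eqref{G}, with larger constants. Set
\[
\tilde f=\sum_{r\ge0}(-\cK)^r\big[\tfrac12(x-L)^2\zeta z\big].
\]
Since $(1+\cK)\tilde f=\frac12(x-L)^2\zeta z$, the function $\tilde f$ is smooth, solves the same equation as $f$, and has $\tilde f^L=\tilde f_x^L=0$. It vanishes for $t\ge2\tau/3$. It equals $f$ for $t\le\tau/3$, and we continue it by $f$ to $t=0$. Its trace $d_n=\tilde f^0$ is thus supported in $[\tau/3,2\tau/3]$, and is $\tO(\varepsilon)$ in every $C^j$.

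Integration by parts gives $\frac d{dt}\langle\tilde f,\phi_n\rangle=d_n(\phi_n)_{xx}^0$. Hence
\[
\langle u_{0,n},\phi_n(0)\rangle+\int d_n(\phi_n)_{xx}^0\,dt=0 .
\]
Take $d=\sum_{n\le n_0}d_n(t)\vartheta_n'(y)$. The modes $n\le n_0$ of $\phi$ contribute zero, and the others contribute $\tO(\varepsilon^2)$ by \eqref{test}.
\end{proof}

\subsection{Observation through the quadratic term}
We use phases $\Phi=\eta_0k^2y+\lambda_0k^3t$, with $k$ large, of the following types:
\[
(\eta_0,\lambda_0)=(0,8)\quad\text{(straight)},\qquad(\eta_0,\lambda_0)=(\pm\sqrt{21},20)\quad\text{(oblique)}.
\]
For an adjoint solution $\phi$, put $I(y,t)=\int_0^L\phi\,dx$. In the next statement $\|a\|_*$ is a $C^r$ norm. Its order $r$ and the constants depend only on $L,\ell,N$ and on the number of derivatives being estimated.

\begin{proposition}\label{beam}
Fix a type and an integer $N\ge2$. For every $k\ge k_0(L)$ and every real $a\in C_0^\infty((0,\ell)\times(0,1))$, there are a smooth complex function $W(x,y,t)$ and a smooth real function $p(y,t)$, both vanishing for $(y,t)\notin\operatorname{supp}a$, with the following properties.
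\begin{enumerate}
\item[(i)] $W^0=W^L=0$, and
\[
|\partial_x^j\partial_{y,t}^\nu W|\le Ck^j\|a\|_*,\quad|\cL(e^{i\Phi}W)|\le Ck^{2-N}\|a\|_*,\quad|\partial_{y,t}^\nu p|\le C\|a\|_*^2 .
\]
\item[(ii)] If $\phi$ is a smooth solution of \eqref{adj} near $[0,L]\times\operatorname{supp}a$, then
\begin{multline}\label{exp}
\iiint|W|^2\phi_x=\iint p\,\phi_x^L+\frac\Theta k\iint a^2I_y\\
+\frac1{k^2}\iint a^2\Big(\Gamma(\phi_{xx}^0-\phi_{xx}^L)+\gamma(k)\phi_{xx}^0+\Xi I_t\Big)+O\big(k^{-3}\|a\|_*^2\|\phi\|_{C^4}\big).
\end{multline}
The real constants $\Theta,\Gamma,\Xi$ and the function $\gamma$ depend only on the type and on $L$.
\item[(iii)] For the straight type, $\Theta=0$, $\Gamma=\frac16$ and $\gamma=0$. For the two oblique types, $\Theta=\pm\Theta_*$ with $\Theta_*\ne0$, while $\Gamma,\Xi,\gamma$ are the same for both. For these types $\Gamma<0$, and $\gamma$ is continuous, has period $\pi/(2L)$, and takes both signs.
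\end{enumerate}
\end{proposition}

\begin{proof}
By homogeneity we omit the norms of $a$ and $\phi$ from the error terms.

\medskip\noindent\emph{\textbf{First step.} Plane waves.}
The polynomial $\kappa^4-\lambda_0\kappa-\eta_0^2$ has the simple roots
\[
(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=
\begin{cases}
(2,\ 0,\ -1-i\sqrt3,\ -1+i\sqrt3)&\text{(straight)},\\
(3,\ -1,\ -1-i\sqrt6,\ -1+i\sqrt6)&\text{(oblique)}.
\end{cases}
\]
For $\alpha\in\mathbb C^2$ with $|\alpha_1|,|\alpha_2|\le k$, put $\eta=\eta_0k^2+\alpha_1$ and $\lambda=\lambda_0k^3+\alpha_2$. Let $\xi_j(\alpha)$ be the roots of
\[
\xi^4-\xi^2-\lambda\xi-\eta^2=0 .
\]
By the implicit function theorem, $\xi_j/k$ is an analytic function of $(\eta/k^2,\lambda/k^3,k^{-2})$, equal to $\kappa_j$ at $(\eta_0,\lambda_0,0)$. Consequently $\xi_j(0)=k\kappa_j+O(1/k)$, the roots $\xi_1(0),\xi_2(0)$ are real, and $\xi_j(\alpha)-\xi_j(0)=O(1)$ on the polydisc. Moreover
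\begin{equation}\label{root}
\xi_j(\alpha)-\xi_j(0)=\frac{\theta_j}k\alpha_1+\frac{\nu_j}{k^2}\alpha_2+\cdots,\quad
\theta_j=\frac{2\eta_0}{4\kappa_j^3-\lambda_0},\quad\nu_j=\frac{\kappa_j}{4\kappa_j^3-\lambda_0},
\end{equation}
where each Taylor coefficient of the omitted part is $O(k^{-3})$.

Let $x_1=x_2=x_3=L$ and $x_4=0$, and put
\[
V=\sum_{j=1}^4\frac{c_j}{ik}e^{i\xi_j(x-x_j)},\qquad U=V_x=\sum_{j=1}^4B_je^{i\xi_j(x-x_j)},\qquad B_j=\frac{c_j\xi_j}k .
\]
We impose $B_1=1$ and $V(L)=U(L)=U(0)=0$. Up to coefficients of size $O(e^{-ck})$, the last three conditions are
\[
c_1+c_2+c_3=0,\qquad B_1+B_2+B_3=0,\qquad B_1e^{-i\xi_1L}+B_2e^{-i\xi_2L}+B_4=0 .
\]
This linear system for $(c_2,c_3,c_4)$ has bounded coefficients, and its determinant tends to $(\kappa_3-\kappa_2)\kappa_4\ne0$. So the $B_j$ are holomorphic and bounded on the polydisc, and
\[
B_2=-\frac{\xi_2(\xi_1-\xi_3)}{\xi_1(\xi_2-\xi_3)}+O(e^{-ck}).
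\]
Hence, for $j=1,2$, each Taylor coefficient of $B_j-b_j$ is $O(k^{-2})$, where
\begin{equation}\label{b}
b_1=1,\qquad b_2=0\ \text{ (straight)},\qquad b_2=\frac13-\frac{2\sqrt6}9i\ \text{ (oblique)}.
\end{equation}
Since $JU=V$, we have $P(\alpha)U=0$, where $P(\alpha)=i\lambda+\partial_x+\partial_x^3-\eta^2J$.

\medskip\noindent\emph{\textbf{Second step.} Modulation.}
Let $T_N$ denote the Taylor polynomial of degree $N$ in $\alpha$, and let $D=-i(\partial_y,\partial_t)$. Define $W=(T_NU)(x;D)a$. Then $W^0=W^L=0$, the support condition holds, and
\[
W=\sum_{j=1}^4E_ja_j,\quad E_j=e^{i\xi_j(0)(x-x_j)},\quad a_j=T_N\big[B_je^{i(\xi_j(\alpha)-\xi_j(0))(x-x_j)}\big](D)a .
\]
We have $|E_j|\le1$. By Cauchy's estimates, all derivatives of the $a_j$ in $(x,y,t)$ are bounded uniformly in $k$. This gives the first bound in (i).

Next, $\cL(e^{i\Phi}W)=e^{i\Phi}(P\,T_NU)(x;D)a$. The polynomial $P\,T_NU$ has no terms of degree at most $N$ in $\alpha$. Its other terms come from applying
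\[
P(\alpha)-P(0)=i\alpha_2-(2\eta_0k^2\alpha_1+\alpha_1^2)J
\]
to the terms of $U$ of degrees $N-1$ and $N$. The coefficients of degree $r$ of $U$ are $O(k^{-r})$, so the second bound in (i) follows.

For $j=1,2$, \eqref{root} and \eqref{b} give
\begin{equation}\label{aj}
\begin{gathered}
a_j=b_j\Big(a-\frac{\theta_j}k(L-x)a_y\Big)+O(k^{-2}),\\
\partial_xa_j=\Big(\frac{\theta_j}k\partial_y+\frac{\nu_j}{k^2}\partial_t\Big)a_j+O(k^{-3}).
\end{gathered}
\end{equation}
These expansions may be differentiated in $y$ and $t$.

\medskip\noindent\emph{\textbf{Third step.} Interior terms.}
Expand $|W|^2=\sum_{j,l}E_j\bar E_l\,a_j\bar a_l$. For $j=l\in\{1,2\}$ we have $|E_j|=1$, and $\theta_j,\nu_j$ are real. By \eqref{aj},
\[
\partial_x|a_j|^2=|b_j|^2\Big(\frac{\theta_j}k\partial_y+\frac{\nu_j}{k^2}\partial_t-\frac{\theta_j^2}{k^2}(L-x)\partial_y^2\Big)a^2+O(k^{-3}).
\]
Integrating \eqref{adj} over $(0,L)$ gives
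\[
\int_0^L(L-x)\phi_{yy}\,dx=\phi_{xx}^0-\phi_{xx}^L-I_t .
\]
We integrate by parts, first in $x$ and then in $y$ and $t$, and obtain
\begin{multline}\label{bulk}
\iiint|a_j|^2\phi_x\\
=|b_j|^2\iint a^2\Big(\frac{\theta_j}kI_y+\frac{\nu_j-\theta_j^2}{k^2}I_t+\frac{\theta_j^2}{k^2}(\phi_{xx}^0-\phi_{xx}^L)\Big)+O(k^{-3}).
\end{multline}

\medskip\noindent\emph{\textbf{Fourth step.} Boundary layers.}
The pairs $(3,4)$ and $(4,3)$ contribute $O(e^{-ck})$. For each of the twelve remaining pairs, $\kappa_j\ne\bar\kappa_l$, and $(E_j\bar E_l)'=z_{jl}E_j\bar E_l$ with $z_{jl}=ik(\kappa_j-\bar\kappa_l)+O(1/k)$. Put $G=a_j\bar a_l\phi_x$. Three integrations by parts give
\[
\int_0^LE_j\bar E_l\,G\,dx=\Big[E_j\bar E_l\Big(\frac G{z_{jl}}-\frac{G_x}{z_{jl}^2}\Big)\Big]_0^L+O(k^{-3}).
\]
Let $p$ be the sum of all coefficients of $\phi_x^L$ in these expressions. It does not depend on $\phi$, it satisfies (i), and it is real by the symmetry in $(j,l)$. Since $\phi_x^0=0$, the remaining terms are multiples of $\phi_{xx}^0$ and $\phi_{xx}^L$.

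At $x=0$ the factor $E_3$ is exponentially small, and $E_ja_j=\tilde b_ja+O(1/k)$ for $j=1,2,4$. Here $\tilde b_j=b_je^{-ik\kappa_jL}$ for $j=1,2$, and $\tilde b_4=-\tilde b_1-\tilde b_2$ because $W^0=0$. So this endpoint contributes $k^{-2}H(\tilde b_1,\tilde b_2)a^2\phi_{xx}^0+O(k^{-3})$, where $H$ is the Hermitian form
\[
H(s_1,s_2)=-\sum_{\substack{j,l\in\{1,2,4\}\\(j,l)\ne(1,1),(2,2)}}\frac{s_j\bar s_l}{(\kappa_j-\bar\kappa_l)^2},\qquad s_4=-s_1-s_2 .
\]
At $x=L$ the factor $E_4$ is exponentially small, and $E_ja_j=b_ja+O(1/k)$ for $j=1,2,3$, with $b_3=-b_1-b_2$. The corresponding sum is real and carries the opposite sign. Conjugating it and using $\bar\kappa_3=\kappa_4$, we see that this endpoint contributes $-k^{-2}H(\bar b_1,\bar b_2)a^2\phi_{xx}^L+O(k^{-3})$. Together with \eqref{bulk}, this proves \eqref{exp} with
\begin{gather*}
\Theta=\sum_{j\le2}|b_j|^2\theta_j,\qquad\Xi=\sum_{j\le2}|b_j|^2(\nu_j-\theta_j^2),\\
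\Gamma=H(\bar b_1,\bar b_2)+\sum_{j\le2}|b_j|^2\theta_j^2,\qquad\gamma(k)=H(\tilde b_1,\tilde b_2)-H(\bar b_1,\bar b_2).
\end{gather*}

\medskip\noindent\emph{\textbf{Fifth step.} The signs.}
We have $H=\sum_{j,l\le2}H_{jl}s_j\bar s_l$, with
\[
H_{jl}=\frac1{(\kappa_j-\kappa_3)^2}+\frac1{(\kappa_4-\kappa_l)^2}-\frac1{(\kappa_4-\kappa_3)^2}-\frac{1-\delta_{jl}}{(\kappa_1-\kappa_2)^2}.
\]
For the straight type, $b_2=0$ and $\theta_1=0$. So $\Theta=0$, $\gamma=0$, and
\[
\Gamma=H_{11}=2\re\frac1{(3+i\sqrt3)^2}+\frac1{12}=\frac16 .
\]
For the oblique types, $\theta_1=\eta_0/44$, $\theta_2=-\eta_0/12$ and $|b_2|^2=11/27$. Hence $\Theta=-10\eta_0/891\ne0$, and $\Gamma,\Xi,\gamma$ depend only on $\eta_0^2$. Furthermore,
\[
H_{11}=\frac5{121}+\frac1{24},\qquad H_{22}=-\frac7{24},\qquad H_{12}=-\frac{323}{1936}-\frac{2\sqrt6}{121}i,
\]
and
\[
Z:=H_{12}b_2=-\frac{41}{528}+\frac{25\sqrt6}{792}i .
\]
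Therefore
\[
\Gamma=H_{11}+\frac{11}{27}H_{22}+2\re Z+\frac{21}{1936}+\frac{77}{1296}=-\frac{119}{1936}-\frac{77}{1296}<0 .
\]
Finally, $\gamma(k)=2\re(H_{12}\bar b_2e^{-4ikL})-2\re Z$. Its extreme values are $\pm2|Z|-2\re Z$. They have opposite signs because $Z$ is not real.
\end{proof}

\section{Control results of KP-II equation}\label{S4}
\subsection{Null controllability}
The theorem follows by iterating the next statement, where $\tau$ and $\varepsilon$ are related by \eqref{par}.

\begin{proposition}\label{step}
Let $m\in\mathbb N$ and $0<\beta<\frac12$. There are $\delta,\tau_*>0$ such that the following holds. If $\tau\le\tau_*$ and $\|u_0\|\le\varepsilon$, there is a real smooth $h$, supported in $\operatorname{supp}\chi_2\times[\tau/4,3\tau/4]$, for which the solution exists on $[0,\tau]$ and
\[
\|h\|_{C^m}\le\varepsilon^\beta,\qquad\|u(\tau)\|\le\varepsilon^{1+\delta/2}.
\]
\end{proposition}

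\begin{proof}
Choose $0<\delta\le\frac1{14}$ with $(2+3m)\delta<\frac12-\beta$, and an integer $N\ge3+2/\delta$. Put $k=\varepsilon^{-\delta}$. Throughout, $\tau$ is small and $\phi$ is an arbitrary test solution.

\medskip\noindent\emph{\textbf{First step.} Five beams.}
Let $\Gamma_*<0$, $\Xi_*$ and $\gamma$ belong to the oblique types, and let $\Xi_0$ belong to the straight type. By Proposition \ref{beam}(iii), there are a constant $\gamma_*>0$ and numbers
\[
k_+\in[k,k+\tfrac\pi{2L}],\qquad k_-\in[2k,2k+\tfrac\pi{2L}],\qquad\text{with }\gamma(k_\pm)=\pm\gamma_* .
\]
Let $\chi_1(t)$ be a fixed smooth function of $t/\tau$, supported in $(\tau/4,3\tau/4)$ and equal to $1$ on $[\tau/3,2\tau/3]$. Put $\chi=\chi_1(t)\chi_2(y)$. With $d$ from Proposition \ref{dir} and $\sigma\in\{+,-\}$, set
\begin{gather*}
M=\varepsilon+\frac{\|d\|_\infty}{\gamma_*},\qquad M_\sigma=M+\frac{\sigma d}{4\gamma_*}\ge\varepsilon,\\
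c_*=4\Xi_*+24|\Gamma_*|\Xi_0,\qquad\Psi=\sum_{n\le n_0}\Big(\int_0^\ell\chi_2^2e_n\Big)\vartheta_n .
\end{gather*}
By Lemma \ref{bi}, $\chi_2^2-\Psi'$ is orthogonal to $e_1,\dots,e_{n_0}$.

We use one straight beam, with parameter $k$ and envelope $k\chi\sqrt{24|\Gamma_*|M}$. For each pair of signs $\sigma,\sigma'$ we also use the oblique beam with $\eta_0=\sigma'\sqrt{21}$, parameter $k_\sigma$ and envelope
\[
a_{\sigma\sigma'}=k_\sigma\chi\sqrt{M_\sigma}-\sigma'\frac{c_*M\chi_1'\Psi}{4\Theta_*\sqrt{M_\sigma}} .
\]
All five envelopes are $\tO(k\varepsilon^{1/2})$ in every $C^j$. Since $\chi=1$ on $\operatorname{supp}d$ and $\chi_2=1$ on $\operatorname{supp}\Psi$,
\begin{equation}\label{square}
a_{\sigma\sigma'}^2=k_\sigma^2\Big(M\chi^2+\frac{\sigma d}{4\gamma_*}\Big)-\sigma'k_\sigma\frac{c_*M(\chi_1^2)'\Psi}{4\Theta_*}+\tO(\varepsilon).
\end{equation}
Let $\Phi_r,W_r,p_r$, $1\le r\le5$, be given by Proposition \ref{beam}. Define
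\[
v=2\re\sum_re^{i\Phi_r}W_r,\qquad p=\sum_rp_r,\qquad h=v_x^L-p .
\]
Then $h$ has the required support. Part (i) of that proposition gives
\begin{equation}\label{sizes}
\begin{gathered}
v=\tO(k\varepsilon^{1/2}),\qquad p=\tO(k^2\varepsilon),\qquad\cL v=\tO(\varepsilon^2),\\
\|h\|_{C^j}=\tO(k^{2+3j}\varepsilon^{1/2}).
\end{gathered}
\end{equation}
In particular $\|h\|_{C^m}\le\varepsilon^\beta$.

\medskip\noindent\emph{\textbf{Second step.} The quadratic term.}
We claim that
\begin{equation}\label{claim}
\frac12\iiint v^2\phi_x=\iint p\,\phi_x^L+\iint d\,\phi_{xx}^0+\tO(\varepsilon/k).
\end{equation}
The difference $\frac12v^2-\sum|W_r|^2$ is a sum of terms with phases $\pm(\Phi_r+\Phi_{r'})$, or $\Phi_r-\Phi_{r'}$ with $r\ne r'$. Each of these phases has a frequency of modulus at least $k^2$ in $y$ or in $t$. The amplitudes and their derivatives in $(y,t)$ are $\tO(k^2\varepsilon)$. By \eqref{test} and two integrations by parts, these terms contribute $\tO(\varepsilon/k^2)$.

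Now add the five formulas \eqref{exp}, using \eqref{square}. Up to errors $\tO(\varepsilon/k)$, the total coefficients are:
\begin{align*}
\text{of }\phi_{xx}^0-\phi_{xx}^L:&\quad4\Gamma_*M\chi^2+\tfrac16\cdot24|\Gamma_*|M\chi^2=0,\\
\text{of }\phi_{xx}^0:&\quad\sum_{\sigma,\sigma'}\sigma\gamma_*\Big(M\chi^2+\frac{\sigma d}{4\gamma_*}\Big)=d,\\
\text{of }I_t:&\quad c_*M\chi^2,\\
\text{of }I_y:&\quad-c_*M(\chi_1^2)'\Psi .
\end{align*}
In the last line, the terms of order $k$ cancel exactly in the sum over $\sigma'$. After integration by parts, the last two lines contribute
\[
-c_*M\iint(\chi_1^2)'(\chi_2^2-\Psi')\,I .
\]
Only the modes $n>n_0$ of $\phi$ enter this integral, so it is $\tO(\varepsilon^2)$ by \eqref{test}. This proves \eqref{claim}.

\medskip\noindent\emph{\textbf{Third step.} The final state.}
By Proposition \ref{wp} and \eqref{sizes}, the solution $u$ exists and $\|u\|_{Y_\tau}=\tO(k^2\varepsilon^{1/2})$. Since $v=\cS(0,v_x^L,J\cL v)$, we have
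\[
u-v=\cS\big(u_0,-p,-\tfrac12u^2-J\cL v\big).
\]
Hence $\|u-v\|_{Y_\tau}=\tO(k^4\varepsilon)$. By \eqref{bil} and $k^7\le\varepsilon^{-1/2}$,
\[
\|\varrho^{1/3}(u^2-v^2)\|_2=\tO(k^6\varepsilon^{3/2})=\tO(\varepsilon/k).
\]
Apply \eqref{dual} to $u-v$, and note that $v(\tau)=0$. By \eqref{claim} and Proposition \ref{dir},
\begin{align*}
\langle u(\tau),\phi(\tau)\rangle&=\langle u_0,\phi(0)\rangle-\iint p\,\phi_x^L+\frac12\iiint v^2\phi_x+\tO(\varepsilon/k)\\
&=\langle u_0,\phi(0)\rangle+\iint d\,\phi_{xx}^0+\tO(\varepsilon/k)=\tO(\varepsilon^{1+\delta}).
\end{align*}
The control does not depend on $\phi$. Taking the supremum over all test solutions gives $\|u(\tau)\|\le\varepsilon^{1+\delta/2}$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume $u_0\ne0$. Set $\varepsilon_0=\|u_0\|$, $\varepsilon_{j+1}=\varepsilon_j^{1+\delta/2}$ and
\[
\tau_j=(\log(1/\varepsilon_j))^{-1/7}=(1+\delta/2)^{-j/7}\tau_0 .
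\]
The hypothesis says that $\tau_0\le C^{-1/7}T$. If $C$ is large, then $\tau_0\le\tau_*$ and $\sum\tau_j\le T/4$. We can therefore apply Proposition \ref{step} on consecutive intervals of lengths $\tau_j$. At the start of the $j$-th interval the state has norm at most $\varepsilon_j$, and on this interval the control has $C^m$ norm at most $\varepsilon_j^\beta$.

To obtain a $C^\infty$ control, we raise $m$ along the way. After finitely many steps, $\varepsilon_j$ is so small that the same construction with $m+1$ in place of $m$ applies and needs time at most $T/8$. We then switch to it, and continue in this manner. The stage with $m+i$ derivatives has finitely many steps and lasts at most $2^{-i-2}T$.

The intervals accumulate at a time $T_*\le T/2$, and $\varepsilon_j\to0$. Every derivative of the resulting control tends to zero as $t\to T_*$. Extended by zero, it belongs to $C_0^\infty(\omega\times(0,T))$, and all its derivatives of order at most $m$ are bounded by $\varepsilon_0^\beta$.

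For $C$ large, Proposition \ref{wp} gives a unique solution $u\in Y_T$ with this control. By uniqueness it agrees with the solutions constructed on the successive intervals. By continuity $u(T_*)=0$, and by uniqueness $u=0$ on $[T_*,T]$.
\end{proof}

\subsection{Arbitrary targets}
\begin{proof}[Proof of Theorem \ref{limits}\textup{(a)}]
Let $g=J1=x-L$ and $f_n(t)=S_n(t)g$. We claim that
\begin{equation}\label{rn}
r_n:=\frac1n+\|f_n(T)\|+\|(f_n)_x^0\|_2+\|\varrho^{-1/3}(f_n)_x\|_2\longrightarrow0 .
\end{equation}
The operator $J$ is bounded and dissipative, and $\mu_n^{-1}A_n\psi\to J\psi$ for $\psi\in C_0^\infty(0,L)$. By the Trotter--Kato theorem \cite[Section 3.4]{Pazy}, $f_n(s/\mu_n)\to f(s):=e^{sJ}g$ in $L^2$, locally uniformly in $s\ge0$. Moreover
\[
\frac d{ds}\int_0^Lx\,(e^{sJ}1)^2=-\|f(s)\|^2 .
\]
So the nonincreasing function $\|f(s)\|$ is square integrable, and tends to zero.

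Fix $s>0$, put $t_n=s/\mu_n$, and let $q$ be as in \eqref{q}. By \eqref{kato} and density,
\begin{multline*}
\int_0^{t_n}\Big(\frac75\int q'(f_n)_x^2+\big((f_n)_x^0\big)^2\Big)dt\\
\le\int qg^2-\int qf_n(t_n)^2+2\mu_n\int_0^{t_n}\!\!\int qf_nJf_n+\int_0^{t_n}\!\!\int q'f_n^2 .
\end{multline*}
The sum of the first three terms on the right tends to zero, because $\frac d{ds}\int qf^2=2\int qfJf$. The last term is at most $C\int_0^{t_n}\|f_n\|\|(f_n)_x\|\le Ct_n^{1/2}$. On $(t_n,T)$ we apply Proposition \ref{lin} with datum $f_n(t_n)e_n$. Thus $\limsup r_n\le C\|f(s)\|$, and letting $s\to\infty$ proves \eqref{rn}.

Consider the adjoint solutions
\begin{equation}\label{phin}
\phi^{(n)}(t)=Rf_n(T-t)\,e_n,\qquad\|\phi^{(n)}(T)\|=\|g\|>0 .
\end{equation}
By \eqref{dual}, every solution $u\in Y_T$ satisfies
\[
\sup_nr_n^{-1}|\langle u(T),\phi^{(n)}(T)\rangle|\le\|u_0\|+\|h\|_2+\|u\|_{Y_T}^2<\infty .
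\]
The functionals $r_n^{-1}\langle\,\cdot\,,\phi^{(n)}(T)\rangle$ have unbounded norms. By the Banach--Steinhaus theorem, the set on which they are pointwise bounded is meagre.
\end{proof}

\subsection{The size of the control}
\begin{proof}[Proof of Theorem \ref{limits}\textup{(b)}]
The set $\mathcal R$ is constructed in \cite[Section 3.1]{CGM} so that, for some $n\ge1$ and $\lambda\in\R$, the polynomial $Q(\xi)=\xi^4-\xi^2-\lambda\xi-\mu_n$ has four distinct real roots $\xi_j$ that are congruent modulo $2\pi/L$. For instance, if $L=50\pi$ and $n=12$, they are $-\frac35,-\frac25,-\frac15,\frac65$.

Put $\psi=\sum_je^{i\xi_jx}/Q'(\xi_j)$. Then $\psi,\psi',\psi''$ vanish at $0$ and $L$, and $\psi'''(0)=-i$. So $\phi=\im(e^{i\lambda t}\psi')e_n$ is a smooth adjoint solution with $\phi_x^L=0$ and $\phi(0)\ne0$.

Let $u_0=s\phi(0)$ with $s>0$ small, and suppose that $u(T)=0$. We may assume that $\|h\|_2$ is small. By \eqref{dual} and Proposition \ref{wp},
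\[
s\|\phi(0)\|^2=-\frac12\iiint u^2\phi_x\le C(s+\|h\|_2)^2 .
\]
Hence $\|h\|_2\ge cs^{1/2}$.
\end{proof}

\section{Final remarks}\label{S5}
\subsection{On the linearized system}\label{linear}
Theorem 3.1 of \cite{CGM} states the inequality $\|\phi_T\|\le C\|\phi_x^L\|_2$ for $\ell=L\notin\mathcal R$, and Theorem 1.1 of that paper is deduced from it. The solutions \eqref{phin} do not satisfy this inequality. The compactness argument in \cite{CGM} relies on an energy estimate that also contains the trace of $\partial_x^{-1}u_y$ at $x=0$, and this trace is not part of the observation. It is observed in the stabilization results of \cite{CGM}, so the objection does not concern them. From that paper we use only the setting and the roots recalled in the last proof.

\subsection{Open issues}
Theorem \ref{main} is local, its target is zero, and we made no effort to optimize the power $T^{-7}$. The following questions are not settled here.
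\begin{itemize}
\item[($\mathcal A$)] Can large data be driven to zero in small time by one Neumann control? Formula \eqref{exp} allows large envelopes, but the third step of Proposition \ref{step} needs small beams.
\item[($\mathcal B$)] Is the system locally controllable to nonzero trajectories, and does Theorem \ref{main} hold with $\beta=\frac12$, up to a constant?
\item[($\mathcal C$)] What happens for KP-I? The sign of the transverse term is used both in Lemma \ref{smooth} and in the choice of the roots $\kappa_j$.
\end{itemize}

\end{document}
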